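Claude

*Autonomous unpublished manuscript*

Research Article

# The Price of Prescribed Weights in Parallel Hybrid Steepest-Descent Methods for Strict Pseudocontractions

We consider $N\ge2$ strict pseudocontractions of a Hilbert space, with constants $k_1\ge\dots\ge k_N$ and a common fixed point, and we put $m_i=1/(1-k_i)$. Let $R$ be the distance from the starting point to the common fixed point set. We ask how many parallel rounds are needed to bring every residual down to $\varepsilon R$ when the coefficients of the method are fixed in advance. For $\varepsilon\le1/2$ the worst-case answer is $(m_1m_2+m_2^2+\dots+m_N^2)/\varepsilon^2$, up to absolute constants. The lower bound allows coefficients of either sign, unlimited memory, and any number of evaluations per round, and it holds already for linear mappings of $\mathbb R^3$. For best approximation, we also find the best asymptotic constant of the parallel scheme of Gong and Wen with slowly varying weights. It is a spectral radius. Their scheme is optimal in order for equal constants, but it can lose a factor of order $\sqrt N$ for unequal ones.

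## 1. Introduction

Throughout, $H$ is a real Hilbert space, $N\ge2$, and each $T_i:H\to H$, $1\le i\le N$, is a $k_i$-strict pseudocontraction:

$$\|T_ix-T_iy\|^2\le\|x-y\|^2+k_i\|(I-T_i)x-(I-T_i)y\|^2,\quad\forall x,y\in H.\tag{1}$$

We number the mappings so that $1>k_1\ge\dots\ge k_N\ge0$, write $m_i=1/(1-k_i)$, and assume that $K=\bigcap_i\operatorname{Fix}(T_i)$ is nonempty. Given a cost operator $F:H\to H$, one seeks $q\in K$ with

$$\langle F(q),p-q\rangle\ge0,\quad\forall p\in K.\tag{2}$$

The hybrid steepest-descent methods of Yamada [1], Xu [2], and Buong and Duong [3] solve (2) for nonexpansive mappings by applying the mappings in turn. Gong and Wen [4] proposed to evaluate them in parallel:

$$\begin{aligned}y_t&=(1-\beta_t)x_t+\beta_t\sum_{i=1}^N\eta_i^{(t)}T_ix_t,\\x_{t+1}&=(1-\alpha_t)x_t+\alpha_t(I-\lambda_t\mu F)y_t,\quad t\ge0.\end{aligned}\tag{3}$$

Here $\mu>0$, $\alpha_t,\lambda_t\in(0,1)$, and the positive weights $\eta_i^{(t)}$ sum to one. They studied strong convergence under the following conditions:

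(G1) $\lambda_t\to0$ and $\sum_t\lambda_t=\infty$;

(G2) $0<\liminf\alpha_t\le\limsup\alpha_t<1$;

(G3) $\beta_t\in(0,1-k_1)$ and $\{\beta_t\}$ converges;

(G4) $\eta_i^{(t+1)}-\eta_i^{(t)}\to0$ for each $i$.

These conditions allow a weight to die out, and convergence to $q$ can then fail. For example, if $H=\mathbb R$, $N=2$, $T_1=I$, $T_2=0$, $\mu F(x)=x-1$, and $\sum_t\eta_2^{(t)}<\infty$, then $x_t\to1\notin K$. We do not use the convergence theorem of [4].

We ask how much faster (3) can be made, either by tuning its parameters or by replacing it with any other scheme whose coefficients are chosen beforehand. We take

$$\mu F(x)=x-x_0,\qquad\text{so that}\qquad q=P_Kx_0,\qquad R:=\|x_0-q\|.\tag{4}$$

This operator meets the hypotheses of [4]. Our lower bounds therefore apply to every class of cost operators that contains it, while our upper bounds concern (4) only. Accuracy is measured by the residuals $\|x-T_ix\|$.

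For one mapping the question is settled. Sabach and Shtern [5] obtained the order $1/n$ for Halpern's iteration, and Lieder [6] and Park and Ryu [7] proved the two parts of the following result.

**Theorem LPR.** *Let $T$ be nonexpansive with a fixed point within distance $R$ of $x_0$, and let $x_{t+1}=(x_0+(t+1)Tx_t)/(t+2)$. Then $\|x_n-Tx_n\|\le2R/(n+1)$. In unrestricted dimension, no deterministic method with $n$ evaluations has a smaller worst-case residual.*

Recently, Jang and Ryu [8] extended the lower bound to methods that use derivatives. For finite families, Sipoş [9] gave rates of asymptotic regularity for a parallel algorithm for strict pseudocontractions, and Körnlein [10] gave a quantitative analysis of hybrid steepest descent. Barros et al. [11] obtained rates for Halpern-type methods under error bounds. We know of no earlier lower bound that determines the dependence on $N$ and on the individual $k_i$ for all schemes with prescribed coefficients.

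Our results are as follows.

(i) If a method with prescribed coefficients and $n$ parallel rounds guarantees $\|\hat x-T_i\hat x\|\le m_ie_iR$ for its output $\hat x$ and all $i$, then

$$\sum_{i=1}^N\frac1{e_i\,(e_i+\min_{j\ne i}e_j)}\le4n+N.\tag{5}$$

Thus the mappings share one budget of rounds, although all of them may be evaluated in every round (Theorem 9).

(ii) When all $e_i\le1/2$, a scheme with two coupled sequences attains (5) up to an absolute factor (Theorem 10 and Corollary 11).

(iii) Under (G1)–(G4), the worst-case largest residual of (3) is at least $(1-o(1))R\sqrt{\rho/n}$. Here $\rho$ is the spectral radius of the matrix with zero diagonal and off-diagonal entries $m_im_j$. The bound remains valid, and is attained, in a larger parameter range (Theorem 13).

(iv) For equal $k_i$, no prescribed scheme built from convex combinations improves the asymptotic residual in (iii) by more than the factor $1-1/N$ (Theorem 14).

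Representing a method on linear problems by a polynomial is a classical device [12]. It is used for methods with prescribed coefficients in [13, 14]. The additional idea here is to work at a point where a polynomial in $N$ variables has maximal modulus on the polydisc. Bernstein's inequality bounds the sum of the partial derivatives there, and Julia's lemma turns a small partial derivative into a large residual.

## 2. Preliminaries

A mapping $S$ is nonexpansive if and only if $A=I-S$ satisfies

$$\|Ax-Ay\|^2\le2\langle Ax-Ay,x-y\rangle,\quad\forall x,y\in H.\tag{6}$$

Comparing (1) with (6) gives a familiar fact.

**Lemma 1** (see [15]). *The mapping $T_i$ satisfies (1) if and only if $S_i=k_iI+(1-k_i)T_i$ is nonexpansive. Moreover, $I-T_i=m_i(I-S_i)$.*

An *instance* consists of $H$, $x_0$, and mappings $T_1,\dots,T_N$ as above. By Lemma 1, we may specify it through the nonexpansive mappings $S_i$.

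*Definition 2.* A *prescribed method with $n$ rounds* makes finitely many evaluations in each round. Evaluation $a$ applies $T_{i(a)}$ at a point

$$u_a=x_0+\sum_bh_{ab}\,(u_b-T_{i(b)}u_b),\tag{7}$$

where $b$ runs over the evaluations of earlier rounds. The output $\hat x$ has the same form, with $b$ running over all evaluations. The labels $i(a)$ and the real coefficients may depend on $n,N,k_1,\dots,k_N$, but not on the instance.

The method is *convex* if each $u_a$, and also $\hat x$, is a fixed convex combination of $x_0$ and previously computed values $S_{i(b)}u_b$. The *error* $E$ of a method is the least constant such that $\max_i\|\hat x-T_i\hat x\|\le ER$ for all instances.

*Remark 3.* Under (4), the iterate $x_n$ of (3) is the output of a prescribed method with $n$ rounds, and this method is convex under (G3). The definition also covers cyclic, string-averaging, and inertial schemes with fixed parameter sequences. One sweep of the scheme in [3] takes $N$ rounds. The definition excludes choosing the weights or the output by inspecting the residuals.

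Let $\mathbb D$ denote the open unit disc of $\mathbb C$.

**Lemma 4** (Bernstein's inequality, see [16]). *If $f$ is a complex polynomial of degree at most $n$ and $|f|\le1$ on $\overline{\mathbb D}$, then $|f'(1)|\le n$.*

**Lemma 5** (Julia's lemma, see [17]). *If $f$ is a nonconstant polynomial with $|f|\le1$ on $\overline{\mathbb D}$ and $f(1)=1$, then $f'(1)$ is real and positive, and*

$$\frac{|1-f(z)|^2}{1-|f(z)|^2}\le f'(1)\frac{|1-z|^2}{1-|z|^2},\quad\forall z\in\mathbb D.\tag{8}$$

The next lemma follows from the known potential argument for Halpern's iteration [7, 18]. We include the proof because we need its second conclusion.

**Lemma 6.** *Let $W=\sum_i\nu_iU_i$ be a finite convex combination of nonexpansive mappings with a common fixed point $p$. Put $D=\|x_0-p\|$ and $x_{t+1}=(x_0+(t+1)Wx_t)/(t+2)$. Then, for $n\ge1$,*

$$\|x_n-Wx_n\|\le\frac{2D}{n+1},\qquad\sum_i\nu_i\|x_n-U_ix_n\|^2\le\frac{D^2}n.\tag{9}$$

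*Proof.* Translate so that $x_0=0$, and put $g_t=x_t-Wx_t$. Then

$$x_{t+1}-x_t=-\frac{x_{t+1}}{t+1}-g_t=-\frac{x_t+(t+1)g_t}{t+2}.$$

Apply (6) to $W$ at $x_{t+1}$ and $x_t$. Pair the first expression above with $g_{t+1}$ and the second with $g_t$, and multiply by $(t+1)(t+2)$. The result is $V_{t+1}\le V_t$, where

$$V_t=t(t+1)\|g_t\|^2+2(t+1)\langle g_t,x_t\rangle.$$

Since $V_0=0$, we have $2\langle g_n,x_n\rangle\le-n\|g_n\|^2$. Convexity and (6) for each $U_i$ now give

$$\|g_n\|^2\le\sum_i\nu_i\|x_n-U_ix_n\|^2\le2\langle g_n,x_n-p\rangle\le2D\|g_n\|-n\|g_n\|^2\le\frac{D^2}n.$$

Both assertions follow. □

## 3. Main Results

**Lemma 7.** *Let $P$ be a complex polynomial in $N$ variables, of total degree at most $n$, with $P(1,\dots,1)=1$. There are $d_1,\dots,d_N\ge0$ with $\sum_id_i\le n$ such that*

$$\max_{z\in\overline{\mathbb D}^N}(1-|z_i|^2)\,|P(z)|^2\ge\frac1{1+4d_i},\quad1\le i\le N.\tag{10}$$

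*If $P$ has nonnegative coefficients, one may take $d_i=\partial_iP(1,\dots,1)$.*

*Proof.* By the maximum principle, $|P|$ attains its maximum over $\overline{\mathbb D}^N$ at a point $\zeta$ with all $|\zeta_i|=1$. Clearly $|P(\zeta)|\ge1$. For nonnegative coefficients, take $\zeta=(1,\dots,1)$. Put

$$Q(z)=\frac{P(\zeta_1z_1,\dots,\zeta_Nz_N)}{P(\zeta)}.$$

Let $f_i$ be the polynomial in $z_i$ obtained by setting the other variables of $Q$ equal to $1$, and let $d_i=f_i'(1)$. Either $f_i\equiv1$ or Lemma 5 applies, so $d_i\ge0$. The sum $\sum_id_i$ is the derivative of $z\mapsto Q(z,\dots,z)$ at $1$. By Lemma 4, it is at most $n$.

Fix $i$, and write $d=d_i$ and $\theta=2d/(1+2d)$. If $f_i$ is nonconstant, then (8) yields

$$\frac{1-|f_i(\theta)|}{1+|f_i(\theta)|}\le\frac{|1-f_i(\theta)|^2}{1-|f_i(\theta)|^2}\le d\,\frac{1-\theta}{1+\theta}=\frac d{1+4d}.$$

Hence $|f_i(\theta)|\ge(1+3d)/(1+5d)$, and this also holds when $f_i\equiv1$. Since $(1+3d)(1+4d)\ge(1+2d)(1+5d)$, we obtain

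$$(1-\theta^2)|f_i(\theta)|^2\ge\frac{(1+4d)(1+3d)^2}{(1+2d)^2(1+5d)^2}\ge\frac1{1+4d}.$$

Taking $z_i=\theta\zeta_i$ and $z_l=\zeta_l$ for $l\ne i$ proves (10). □

Run a prescribed method with $n$ rounds on $H=\mathbb C$, with $x_0=1$ and $S_lv=z_lv$. Each round raises the degree in $z$ by at most one. The output is therefore a polynomial $P(z)$ of total degree at most $n$, and $P(1,\dots,1)=1$. We call $P$ the *symbol* of the method.

**Lemma 8.** *Let a prescribed method have symbol $P$. Suppose that $e_1,\dots,e_N>0$ and that*

$$\|\hat x-S_i\hat x\|\le e_i\|x_0\|,\quad1\le i\le N,\tag{11}$$

*for all linear nonexpansive mappings $S_1,\dots,S_N$ of $\mathbb R^3$ and all $x_0\in\mathbb R^3$. Then, for $i\ne j$ and $z\in\overline{\mathbb D}^N$,*

$$(1-|z_i|^2)\,|P(z)|^2\le e_i(e_i+e_j).\tag{12}$$

*Proof.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Put $\delta=\sqrt{1-|z_i|^2}$ and $\omega=e_j/(2e_i+e_j)$, and define

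$$S_i(v,w)=\bigl(z_iv,\ \omega w+\sqrt{1-\omega^2}\,\delta\operatorname{Re}v\bigr),\qquad S_l(v,w)=(z_lv,-w)\quad(l\ne i).$$

By the Cauchy–Schwarz inequality, the square of the second component of $S_i(v,w)$ is at most $w^2+\delta^2|v|^2$. So all these linear mappings are nonexpansive.

Choose $x_0=(v_0,0)$ with $|v_0|=1$ and $P(z)v_0=|P(z)|$. The first component evolves independently of the second, so $\hat x=(|P(z)|,w)$ for some real $w$. The second components of the residuals of $S_j$ and $S_i$ give

$$2|w|\le e_j,\qquad\bigl|(1-\omega)w-\sqrt{1-\omega^2}\,\delta|P(z)|\bigr|\le e_i.$$

Consequently,

$$\sqrt{1-\omega^2}\,\delta|P(z)|\le e_i+\frac{(1-\omega)e_j}2=\frac{2e_i(e_i+e_j)}{2e_i+e_j}.$$

As $\sqrt{1-\omega^2}=2\sqrt{e_i(e_i+e_j)}/(2e_i+e_j)$, this is (12). □

**Theorem 9.** *Let $e_1,\dots,e_N>0$. Suppose that a prescribed method with $n$ rounds satisfies $\|\hat x-T_i\hat x\|\le m_ie_iR$ for all $i$ on every linear instance in $\mathbb R^3$. Then (5) holds. In particular, if all $k_i$ equal $k$, every prescribed method with $n$ rounds has error*

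$$E\ge\frac1{1-k}\sqrt{\frac N{8n+2N}}.\tag{13}$$

*Proof.* For linear mappings, $0\in K$ and so $R\le\|x_0\|$. Thus (11) holds. Lemmas 7 and 8 give

$$\frac1{e_i(e_i+\min_{j\ne i}e_j)}\le1+4d_i,\qquad\sum_id_i\le n.$$

Summing over $i$ proves (5). For (13), take $e_i=(1-k)E'$ with $E'>E$ and let $E'\downarrow E$. □

We next prove a converse. Given $0<e_1\le\dots\le e_N\le1$, put

$$\Gamma=\frac1{e_1e_2}+\sum_{j=2}^N\frac1{e_j^2},\qquad\kappa=\frac1{\Gamma e_2^2},\qquad\nu_j=\frac{(1-\kappa)e_j^{-2}}{\sum_{l\ge2}e_l^{-2}}\quad(j\ge2).\tag{14}$$

We give the first mapping a sequence of its own and couple it to a second sequence. Starting from $y_0=z_0=x_0$, let

$$\begin{aligned}y_{t+1}&=\frac{x_0}{t+2}+\frac{t+1}{t+2}\bigl(\kappa z_t+(1-\kappa)S_1y_t\bigr),\\z_{t+1}&=\frac{x_0}{t+2}+\frac{t+1}{t+2}\Bigl(\kappa y_t+\sum_{j=2}^N\nu_jS_jz_t\Bigr).\end{aligned}\tag{15}$$

With output $y_n$, this is a convex method that evaluates each mapping once per round.

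**Theorem 10.** *For every instance and every $n\ge16\Gamma$, scheme (15) satisfies*

$$\|y_n-T_iy_n\|\le m_ie_iR,\quad1\le i\le N.\tag{16}$$

*Moreover, $y_n$ converges strongly to $P_Kx_0$.*

*Proof.* We first record that

$$\kappa\le\tfrac12,\qquad\kappa\le\Gamma e_1^2,\qquad1\le\Gamma e_1,\qquad\nu_j\ge\frac1{\Gamma e_j^2}.\tag{17}$$

The first inequality follows from $\Gamma\ge2/e_2^2$, and the next two follow from $\Gamma e_1e_2\ge1$. The last holds because $1-\kappa\ge1-1/(\Gamma e_1e_2)=\Gamma^{-1}\sum_{l\ge2}e_l^{-2}$.

On $H\times H$, define $U_1(y,z)=(z,y)$ and $U_j(y,z)=(S_1y,S_jz)$ for $j\ge2$. These mappings are nonexpansive, and their common fixed points are the pairs $(p,p)$ with $p\in K$. Scheme (15) is the iteration of Lemma 6 for $W=\kappa U_1+\sum_{j\ge2}\nu_jU_j$, and we may take $D=\sqrt2R$. Write $(y,z)=(y_n,z_n)$. Then (9) gives

$$2\kappa\|y-z\|^2+\sum_{j\ge2}\nu_j\|z-S_jz\|^2\le\frac{2R^2}n,\tag{18}$$

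$$\|\kappa(y-z)+(1-\kappa)(y-S_1y)\|\le\frac{2\sqrt2R}n.\tag{19}$$

For $j\ge2$, the Cauchy–Schwarz inequality, (17), and (18) imply

$$\|y-S_jy\|\le\|z-S_jz\|+2\|y-z\|\le\Bigl(\frac1{\nu_j}+\frac2\kappa\Bigr)^{1/2}\sqrt{\frac2n}\,R\le\sqrt{\frac{6\Gamma}n}\,e_jR\le e_jR.$$

Also, (18) gives $\kappa\|y-z\|\le R\sqrt{\kappa/n}$. Hence, by (17) and (19),

$$\|y-S_1y\|\le2R\sqrt{\frac\kappa n}+\frac{4\sqrt2R}n\le\Bigl(2\sqrt{\frac\Gamma n}+4\sqrt2\,\frac\Gamma n\Bigr)e_1R\le e_1R.$$

Lemma 1 now yields (16).

Finally, the weights are positive, so (6) shows that $\operatorname{Fix}(W)=\bigcap_j\operatorname{Fix}(U_j)$. By Wittmann's theorem [19], the iteration of Lemma 6 converges strongly to the projection of its starting point onto $\operatorname{Fix}(W)$. Here that projection is $(P_Kx_0,P_Kx_0)$. □

**Corollary 11.** *Let $0<\varepsilon\le1/2$ and $G=m_1m_2+\sum_{j\ge2}m_j^2$. The least number $n(\varepsilon)$ of rounds of a prescribed method with error at most $\varepsilon$ satisfies*

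$$\frac G{16\varepsilon^2}\le n(\varepsilon)\le\Bigl\lceil\frac{16G}{\varepsilon^2}\Bigr\rceil.\tag{20}$$

*Proof.* Let $e_1\le\dots\le e_N\le1/2$. The left side of (5) is at least $\Gamma/2$, and $\Gamma\ge4N$. So (5) forces $n\ge\Gamma/16$, while $n\ge16\Gamma$ suffices by Theorem 10. Now take $e_i=\varepsilon/m_i$, for which $\Gamma=G/\varepsilon^2$. □

For this choice, $\kappa$ and $\nu_j$ do not depend on $\varepsilon$. A single run of (15) therefore serves all accuracies.

*Remark 12.* Two standard iterations show what (13) means. Let all $k_i=0$, and consider $x_{t+1}=(x_t+T_{i_t}x_t)/2$. By (6),

$$\sum_t\|x_t-T_{i_t}x_t\|^2\le4R^2.$$

First, choose the $i_t$ independently and uniformly, and stop at an independent uniform time in $\{0,\dots,n\}$. The expected square of the largest residual is then at most $4NR^2/(n+1)$, and at most $n$ evaluations are used in total. By (13), for $n\ge N$, no prescribed method with $n$ rounds improves the resulting residual bound by more than a factor $\sqrt{40}$, however many evaluations it makes in parallel.

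Second, let $i_t$ maximize the residual at $x_t$, as in the relaxation method [20], and return the best of $x_0,\dots,x_{n-1}$. This takes $n$ rounds, and the largest residual is at most $2R/\sqrt n$. The factor $\sqrt N$ in (13) is therefore the cost of prescribing the method.

We now return to (3). Call its parameter sequences *admissible* if (G1) and (G4) hold, $\alpha_t\in(0,1]$, $\liminf\alpha_t>0$, the sequence $\{\beta_t\}$ converges, and

$$0<\beta_t\sum_i\eta_i^{(t)}m_i\le1.\tag{21}$$

Every choice satisfying (G1)–(G4) is admissible. The range (21) corresponds to the averagedness constant of a convex combination [21]. Let $\rho$ be the unique positive solution of

$$\sum_{i=1}^N\frac{m_i^2}{\rho+m_i^2}=1.\tag{22}$$

Consider the matrix with zero diagonal and off-diagonal entries $m_im_j$. The positive vector $(m_i/(\rho+m_i^2))_i$ is an eigenvector of this matrix with eigenvalue $\rho$, so $\rho$ is its spectral radius. For $N=2$ we have $\rho=m_1m_2$, and for equal constants $\rho=(N-1)/(1-k)^2$.

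**Theorem 13.** *Fix admissible parameter sequences, and let $E_n$ be the error of the iterate $x_n$ of (3) with the cost operator (4). Then*

$$\liminf_{n\to\infty}nE_n^2\ge\rho.\tag{23}$$

*Conversely, put $\nu_i=m_i^2/(\rho+m_i^2)$ and $\beta=\sum_j\nu_j/m_j$. The admissible choice $\alpha_t=1$, $\lambda_t=1/(t+2)$, $\beta_t=\beta$, $\eta_i^{(t)}=\nu_i/(\beta m_i)$ satisfies*

$$E_n\le\sqrt{\frac\rho n}+\frac{2m_1}{n+1},\quad n\ge1.\tag{24}$$

*Proof.* Put

$$a_t=\alpha_t\lambda_t,\qquad\sigma_t=\alpha_t(1-\lambda_t)\beta_t\sum_j\eta_j^{(t)}m_j,\qquad\nu_{t,i}=\frac{\eta_i^{(t)}m_i}{\sum_j\eta_j^{(t)}m_j}.$$

By Lemma 1 and (21), scheme (3) is the convex combination

$$x_{t+1}=a_tx_0+(1-a_t-\sigma_t)x_t+\sigma_t\sum_i\nu_{t,i}S_ix_t.\tag{25}$$

Here $a_t\to0$ and $\nu_{t+1,i}-\nu_{t,i}\to0$.

First, suppose that $\beta_t\to0$. The symbol $P_t$ of $x_t$ has nonnegative coefficients. By (25), the numbers $D_t=\sum_i\partial_iP_t(1,\dots,1)$ satisfy $D_0=0$ and $D_{t+1}=(1-a_t)D_t+\sigma_t$. Since $\sigma_t\to0$, we have $D_n=o(n)$. As all $m_i\ge1$, Lemmas 7 and 8 give $2E_n^2\ge1/(1+4D_n)$. Hence $nE_n^2\to\infty$.

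Next, suppose that $\lim\beta_t>0$, so that $\liminf\sigma_t>0$. As in the lower bound of [7], we use a shift. Fix $i$ and $n$. On $\ell^2(\mathbb Z)$, let $(Zv)(s)=v(s-1)$, let $S_j=Z$ for $j\ne i$, and let

$$(S_iv)(s)=\begin{cases}v(s-1),&s\le0,\\-v(s-1),&s\ge1.\end{cases}$$

Let $x_0$ equal $c=(n+1)^{-1/2}$ on $\{-n,\dots,0\}$ and vanish elsewhere. Then $K=\{0\}$ and $R=1$.

Induction in (25) shows that $x_t(s)=c$ whenever $t-n\le s\le0$. Put $\xi_t=1-2\nu_{t,i}$. For $t\le n$ and $s\ge0$, we therefore have $x_t(s)=c\,u_t(s)$, where $u_t(0)=1$ and, for $s\ge1$,

$$u_0(s)=0,\qquad u_{t+1}(s)=(1-a_t-\sigma_t)u_t(s)+\sigma_t\xi_tu_t(s-1).\tag{26}$$

This recursion defines $u_t(s)\in[-1,1]$ for all $t$, independently of $n$.

We claim that $u_t(s)-\xi_t^s\to0$ as $t\to\infty$, for every fixed $s$. This is clear for $s=0$. If it holds for $s-1$, then (26), $a_t\to0$, and $\xi_{t+1}-\xi_t\to0$ give

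$$u_{t+1}(s)-\xi_{t+1}^s=(1-\sigma_t)\bigl(u_t(s)-\xi_t^s\bigr)+o(1).$$

The claim follows because $\liminf\sigma_t>0$. Moreover, the positive coordinates of $x_n-S_ix_n$ show that, for every $M$,

$$(n+1)E_n^2\ge m_i^2\sum_{s=1}^M\bigl(u_n(s)+u_n(s-1)\bigr)^2.\tag{27}$$

We may assume that $\Lambda=\liminf nE_n^2$ is finite. Choose a subsequence along which $nE_n^2\to\Lambda$ and $\nu_{n,j}\to\bar\nu_j$ for every $j$. Pass to the limit in (27), and then let $M\to\infty$. With $\xi=1-2\bar\nu_i$, we obtain

$$\Lambda\ge m_i^2\sum_{s\ge0}(1+\xi)^2\xi^{2s}.$$

It follows that $\bar\nu_i>0$ and $\Lambda\ge m_i^2(1-\bar\nu_i)/\bar\nu_i$. Equivalently, $\bar\nu_i\ge m_i^2/(\Lambda+m_i^2)$. This holds for every $i$, and the $\bar\nu_i$ sum to one. Comparison with (22) gives $\Lambda\ge\rho$.

Finally, the parameters in the converse turn (3) into the iteration of Lemma 6 for $W=\sum_j\nu_jS_j$. Put $g=x_n-Wx_n$ and $h_j=x_n-S_jx_n-g$. Then $\sum_j\nu_jh_j=0$, so (9) gives $\sum_j\nu_j\|h_j\|^2\le R^2/n$. By the Cauchy–Schwarz inequality,

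$$\nu_i^2\|h_i\|^2\le(1-\nu_i)\sum_{j\ne i}\nu_j\|h_j\|^2\le(1-\nu_i)\Bigl(\frac{R^2}n-\nu_i\|h_i\|^2\Bigr).$$

Thus $\|h_i\|^2\le(1-\nu_i)R^2/(\nu_in)=\rho R^2/(m_i^2n)$. Together with $\|g\|\le2R/(n+1)$ and Lemma 1, this proves (24). □

For equal constants, (13) and (24) show that no prescribed method improves the asymptotic residual of the best parallel scheme by more than a factor $\sqrt8$. For convex methods, the possible gain disappears as $N$ grows.

**Theorem 14.** *Let all $k_i$ equal $k$, and let $C_n$ be the infimum of the errors of convex methods with $n$ rounds. Then*

$$\Bigl(1-\frac1N\Bigr)\frac{\sqrt{N-1}}{1-k}\le\liminf_{n\to\infty}\sqrt n\,C_n\le\limsup_{n\to\infty}\sqrt n\,C_n\le\frac{\sqrt{N-1}}{1-k}.\tag{28}$$

*Proof.* The upper bound follows from (24). For the lower bound, consider convex methods with $n$ rounds and errors $\epsilon_n/(1-k)$, along a subsequence on which $n\epsilon_n^2\to\Lambda<\infty$. We must show that $\Lambda\ge(1-1/N)^2(N-1)$.

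On linear mappings, induction over the rounds gives

$$\hat x=\mathbb E[S_{\iota_1}S_{\iota_2}\cdots S_{\iota_J}]\,x_0,\tag{29}$$

where $(\iota_1,\dots,\iota_J)$ is a random word of length $0\le J\le n$ whose law depends only on the method. The bound $\max_i\|\hat x-S_i\hat x\|\le\epsilon_n\|x_0\|$ holds for every relabeling of the mappings. By linearity, it survives averaging over relabelings. We may therefore assume that the law of the word is invariant under permutations of $\{1,\dots,N\}$.

Fix $\theta\in(0,1)$. Lemma 8 at $z=(\theta,\dots,\theta)$ gives $(1-\theta^2)(\mathbb E\theta^J)^2\le2\epsilon_n^2\to0$. Hence $\mathbb P(J\ge s)\to1$ for each fixed $s$.

Put $\delta=\sqrt{1-\theta^2}$. On $\ell^2(\mathbb Z)\times\ell^2(\{1,2,\dots\})$, let $S_j(v,w)=(Zv,0)$ for $j\ne1$. Let $S_1(v,w)=(v',w')$, where $v'(s)=v(s-1)$ for $s\le0$, and

$$v'(s)=\theta v(s-1),\qquad w'(s)=\delta v(s-1)\qquad(s\ge1).$$

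These linear mappings are nonexpansive. Take the unit vector $x_0=(c\mathbf 1_{\{-n,\dots,0\}},0)$, where $c=(n+1)^{-1/2}$.

When $J\ge s$, let $X_s$ count the occurrences of $1$ among $\iota_1,\dots,\iota_s$. The word in (29) sends $x_0$ to the pair $(v,w)$ with

$$v(s)=c\,\mathbf 1_{\{J\ge s\}}\theta^{X_s}\quad(s\ge0),\qquad w(s)=c\delta\,\mathbf 1_{\{J\ge s,\ \iota_1=1\}}\theta^{X_s-1}\quad(s\ge1).$$

For $s\ge1$, let $A_s=\{J\ge s,\ \iota_1\ne1\}$. Considering separately the events $\{J<s\}$, $A_s$, and $\{J\ge s,\ \iota_1=1\}$, we find that

$$\delta v(s-1)-w(s)\ge c\delta\bigl(\mathbf 1_{A_s}\theta^{X_s}-(1-\theta)\bigr).\tag{30}$$

By symmetry, $\pi_s:=\mathbb P(A_s)\to1-1/N$ and $\mathbb E[\mathbf 1_{A_s}X_s]\le s/N$. Jensen's inequality on $A_s$ gives, for large $n$,

$$\mathbb E[\mathbf 1_{A_s}\theta^{X_s}]\ge\pi_s\theta^{s/(N\pi_s)}\longrightarrow b_s:=\Bigl(1-\frac1N\Bigr)\theta^{s/(N-1)}.$$

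The expectation of the left side of (30) is coordinate $s$ of the second component of $S_1\hat x-\hat x$. Sum the squares of finitely many of these coordinates, let $n\to\infty$, and then let their number grow. This yields

$$\Lambda\ge\delta^2\sum_{s\ge1}\max\{b_s-(1-\theta),0\}^2\ge\delta^2\sum_{s\ge1}b_s^2-2\delta^2(1-\theta)\sum_{s\ge1}b_s.$$

As $\theta\uparrow1$, the first term on the right tends to $(1-1/N)^2(N-1)$ and the second tends to $0$. □

*Remark 15.* For unequal constants, (3) can be far from optimal. Splitting off the first row and column of the matrix whose spectral radius is $\rho$ gives

$$m_1\Bigl(\sum_{j\ge2}m_j^2\Bigr)^{1/2}\le\rho\le m_1\Bigl(\sum_{j\ge2}m_j^2\Bigr)^{1/2}+\sum_{j\ge2}m_j^2\le\sqrt{N-1}\,G.$$

Take $m_1=N-1$ and $m_2=\dots=m_N=1$. Then $\rho\ge(N-1)^{3/2}$, whereas $G=2(N-1)$. As $\varepsilon\to0$, every admissible version of (3) needs at least $(1-o(1))(N-1)^{3/2}/\varepsilon^2$ steps to reach error $\varepsilon$. Scheme (15) needs at most $\lceil32(N-1)/\varepsilon^2\rceil$ steps, with the same number of evaluations per step. We have not determined the best constants in (20).
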